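# Twice the width doubles the regret exponent of truncated learning for linear recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Long time series are commonly cut into shuffled windows of length $N$ before a recurrent neural network (RNN) is fitted to them. For networks that forget at rate $\lambda$, Schiller et al. (2026) bound the performance regret of such training by a quantity of order $\lambda^{N/2}$ at best. We determine how far any method that sees only the shuffled windows can improve on this. For norm-constrained linear RNNs of width $d$, the minimax regret is $\Theta(\lambda^N)$ if the learner keeps the architecture, and the longest burn-in phase attains it. If the learner may return a network of width $2d$, the minimax regret drops to $\Theta(N^{4d-2}\lambda^{2N})$. Here the upper and lower bounds differ by an absolute factor, and the data need only be normalized. No predictor achieves a better rate, and width $2d-1$ does not suffice. For ReLU and tanh networks, in contrast, no learner improves the exponent in $\lambda^N$. The gain in the linear case comes from using the burn-in outputs, which are normally discarded, to cancel the unknown initial state.

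## 1 Introduction

Recurrent networks are a standard model class for system identification and forecasting. On long records they are usually trained by truncated backpropagation through time (TBPTT) (Williams & Peng, 1990). In its most common form, short windows are drawn in random order and the network starts from the zero state on each of them. The resulting transient is handled by leaving the first outputs out of the loss (Jaeger, 2002) or by learning the initial state (Beintema et al., 2023).

Several works bound the error of truncation from above. Miller & Hardt (2019) show that a network contracting at rate $\lambda$ is within $O(\lambda^N)$ of its truncation to $N$ steps. Aicher et al. (2019) bound the gradient bias, and Tallec & Ollivier (2017) remove it using windows of unbounded random length. Our starting point is Schiller et al. (2026), who analyze a burn-in phase of length $m<N$. They obtain training regret $O(\lambda^m/(N-m))$ and, under a coercivity condition, a performance regret bound that decays like $\lambda^{m/2}$. Schiller & Müller (2026a) extend the underlying turnpike analysis to non-unique optima. Schiller & Müller (2026b) bound the optimality gap by a squared gradient error under a Polyak–Łojasiewicz condition. Their window is split into a past and a future context, so this bound is of order $\lambda^N$ at best.

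These results leave two questions open.

1. *How much regret is unavoidable when training on shuffled windows?*
2. *Is a well-chosen burn-in phase the best way to use these windows?*

We answer both with minimax bounds over all learners. Only the training is restricted to windows, and the learned predictor runs on the whole record. This distinguishes our setting from prediction with a short memory (Sharan et al., 2018).

Our proofs build on several known ideas. The advantage of averaging over selecting in a non-convex class is classical in statistics (Lee et al., 1998; Audibert, 2007; Lecué & Mendelson, 2009), and we borrow pairwise tournaments and midpoints from Mendelson (2019). Polynomials that annihilate or shrink a transition matrix are used for prediction by Hazan et al. (2018) and Marsden & Hazan (2025). Our interpolation problem is related to the extremal problem of Pták (1968) on matrix powers. Rearrangements of a string that preserve its short substrings appear in Ukkonen (1992). The step specific to this paper is to compare two linear RNNs on windows with an error *proportional to the distance between their outputs*, and to find the sharp order of the proportionality factor.

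We reach two conclusions.

- *Limits:* The longest burn-in phase has the optimal exponent for ReLU and tanh networks. It is also optimal for linear networks if the architecture is kept.
- *Improvement:* For linear networks, a learner with twice the width needs asymptotically half the window length for the same regret. Neither factor of two can be improved.

## 2 Recurrent neural networks

We consider Elman networks of width $d$,
$$
h_t=\phi(Ah_{t-1}+Bx_t),\qquad F_t=Ch_t,\qquad h_0=0,
$$
with inputs $x_t\in\mathbb R^{d_x}$, states $h_t\in\mathbb R^d$ and outputs $F_t\in\mathbb R^{d_y}$. The activation $\phi$ is the identity (the *linear* case), ReLU, or tanh. For a fixed $\lambda\in(0,1)$, the parameter $\theta=(A,B,C)$ ranges over
$$
\Theta_d=\{(A,B,C):\ \|A\|\le\lambda,\ \|B\|\le1,\ \|C\|\le 1\},
$$
where matrix norms are spectral norms. All these networks satisfy the output stability assumption of Schiller et al. (2026) with rate $\lambda$ and constant $1$.

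We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, asymptotic notation refers to $N\to\infty$, and implied constants depend only on $d$ and $\lambda$.

## 3 Training RNNs on shuffled windows

### 3.1 Data segmentation

A *record* is a sequence $\{(x_t,y_t)\}_{t=1}^T$ with $T\ge N$. For sequences on $[1,T]$, let $\langle v,w\rangle=\frac1T\sum_tv_t^\top w_t$ and $\|v\|^2=\langle v,v\rangle$. Our only assumption on the data is the normalization $\|x\|\le1$, $\|y\|\le1$.

A *window learner* receives the first window of the record and the unordered list, with multiplicities, of all $T-N+1$ windows of $N$ consecutive samples. It may be randomized, and its computation is unrestricted. This covers TBPTT on these windows with any burn-in phase, loss weights or optimizer, as well as initial states encoded from within a window. It excludes stateful training, which uses the order of the windows.

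We extend all sequences by zero for $t\le0$ and let $W_t$ be the window ending at time $t$. A window learner knows $W_1,\dots,W_T$ up to order. Call a sequence $v$ *local* if $v_t$ is a known function of $W_t$, the same for all $t$. The learner can compute inner products of local sequences.

### 3.2 Discarding or reusing the burn-in outputs

Let $\bar F_{j|t}$, $j=0,\dots,N$, be the outputs of a network started from zero on $W_t$. TBPTT with the longest burn-in phase $m=N-1$ keeps only $\bar F_t:=\bar F_{N|t}$ and solves
$$
\min_{\theta\in\Theta_d}\|\bar F-y\|^2. \tag{1}
$$
Here we also score the first $N-1$ samples, on which $\bar F$ is exact.

For a linear network, the discarded outputs can be put to use. Let $p(w)=\sum_{j=0}^Np_jw^j$ be a real polynomial with $p(A)=A^N$, and define the *filtered output*
$$
\tilde F_t:=\bar F_{N|t}-\sum_{j=0}^Np_j\bar F_{j|t}=F_t-\sum_{j=0}^Np_jF_{t-N+j}. \tag{2}
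$$
The two expressions agree because $F_{t-N+j}=\bar F_{j|t}+CA^jh_{t-N}$, so the unknown state cancels. The first shows that $\tilde F$ is local. The second and Parseval's identity give
$$
\|\tilde F-F\|\le\|p\|_\infty\|F\|,\qquad \|p\|_\infty:=\max_{|w|=1}|p(w)|. \tag{3}
$$
The error of $\tilde F$ is thus relative to the *output*, whereas the error of $\bar F$ is relative to the *state*. This matters for the difference of two networks, which can have a tiny output and a large state.

Let $\rho_n$ be the least number such that every real $n\times n$ matrix of spectral radius at most $\lambda$ admits such a polynomial with $\|p\|_\infty\le\rho_n$. Lemma 1 shows that $\rho_n\le(1+o(1))\gamma_n$, where
$$
\gamma_n:=\binom N{n-1}(1-\lambda^2)^{n-1}\lambda^{N-n+1}.
$$

### 3.3 Training algorithm

For each pair $\theta,\theta'\in\Theta_d$ of linear networks, fix a polynomial for the matrix $A\oplus A'$ with $\|p\|_\infty\le\rho:=\rho_{2d}$. Filter both outputs with this polynomial and set
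$$
\Lambda(\theta,\theta')=\|\tilde F-y\|^2-\|\tilde F'-y\|^2,\qquad \delta(\theta,\theta')=\|\tilde F-\tilde F'\|.
$$

**Algorithm 1** (filtered tournament).

1. Call $\theta$ *admissible* if $\|\tilde F-y/2\|\le0.51$, using the filter of the pair $(\theta,\theta)$.
2. Call an admissible $\theta$ *undefeated* if $\Lambda(\theta,\theta')\le3\rho\,\delta(\theta,\theta')$ for all admissible $\theta'$.
3. Let $\sigma$ be the supremum of $\delta$ over undefeated pairs. Choose undefeated $\theta_1,\theta_2$ with $\delta(\theta_1,\theta_2)\ge0.99\sigma$.
4. Return the average of these two networks, namely $\big(A_1\oplus A_2,\ [B_1;B_2]/\sqrt2,\ [C_1,C_2]/\sqrt2\big)\in\Theta_{2d}$.

The algorithm uses the data only through the second moments of the windows. Like (1), it involves global optimization, and we make no claim about its running time.

### 3.4 Training performance

Let $P(\theta)=\|F-y\|^2$ be the error of a network run on the full record. The benchmark $\theta^{\rm b}$ minimizes $P$ over $\Theta_d$, which is the goal of untruncated training. A predictor that outputs the sequence $v$ on the full input has *regret*
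$$
\|v-y\|^2-P(\theta^{\rm b}).
$$

## 4 Regret limits for truncated learning

### 4.1 A minimax perspective

Let $R_{d,n}(N)$ be the infimum, over window learners that return a network in $\Theta_n$, of the worst-case expected regret against $\Theta_d$. The worst case is taken over all $T,d_x,d_y$ and all normalized records. For $n=\infty$, the learner may return an arbitrary map from input sequences to output sequences. The quantity $R_{d,n}$ is non-increasing in $n$.

The method (1) gives, for all three activations,
$$
R_{d,d}(N)\le\frac{8\lambda^N}{(1-\lambda)^2}. \tag{4}
$$
This is the usual truncation argument; compare Miller & Hardt (2019) and the training regret bound of Schiller et al. (2026). Since $|h_t|\le\lambda|h_{t-1}|+|x_t|$, the norms of $h$, $F$ and $\bar F$ are at most $1/(1-\lambda)$. Moreover, $|F_t-\bar F_t|\le\lambda^N|h_{t-N}|$. Hence the objective in (1) is uniformly within $4\lambda^N/(1-\lambda)^2$ of $P$, which proves (4).

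### 4.2 Main results

Our first theorem shows when (4) can be improved for linear networks, and by how much.

**Theorem 1 (linear networks).** *For every $d\ge1$ and $\lambda\in(0,1)$, there are $c>0$ and $N_0$ such that the following hold for all $N\ge N_0$.*

1. *Same width:* $\quad R_{d,d}(N)\ge c\lambda^N$.
2. *Less than twice the width:* $\quad R_{d,2d-1}(N)\ge c\lambda^{3N/2}$.
3. *Twice the width:* $\quad\frac13\gamma_{2d}^2\le R_{d,\infty}(N)\le R_{d,2d}(N)\le38\,\gamma_{2d}^2$.

*The upper bound is attained by Algorithm 1.*

The proof is given in Appendices A.1–A.4. By part 1 and (4), no change of initialization, loss or optimizer improves on the order achieved by the longest burn-in phase within $\Theta_d$. By part 3, the optimal regret over all predictors is of order $N^{4d-2}\lambda^{2N}$. It is achieved without any coercivity, excitation, realizability or noise assumption. By part 2, $2d$ is exactly the least width at which this rate is possible.

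Parts 1 and 2 use one input, $d$ outputs, and the norm constraints on the returned network. The lower bound in part 3 uses one input, one output, and diagonal comparators.

The second theorem shows that the improvement depends on linearity.

**Theorem 2 (nonlinear networks).** *For every $\lambda\in(0,1)$, there are $c>0$ and $N_0$ such that the following hold for all $N\ge N_0$.*

1. *ReLU, $d\ge2$:* $\quad R_{d,\infty}(N)\ge\lambda^N/9$.
2. *tanh, $d\ge3$:* $\quad R_{d,\infty}(N)\ge c\lambda^N/\sqrt N$.

The proof is given in Appendix A.5. Together with (4), it shows that the longest burn-in phase is optimal among all window learners, up to a constant for ReLU and up to a factor $O(\sqrt N)$ for tanh.

When the training problem is convex, the filter (2) suffices without any widening.

**Corollary 1 (linear reservoirs).** *Fix $A$ and $B$ in a linear network of width $d$, and suppose that $\rho_d\le1/100$. Choose the filter with $\|p\|_\infty\le\rho_d$. Any minimizer of the convex objective $\|\tilde F-y\|^2$ over $\|C\|\le1$ has regret at most $\frac94\rho_d^2$ against the best such readout.*

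**Remark 1.** All our hard records begin with $N$ zero samples. The lower bounds therefore also apply to the performance regret of Schiller et al. (2026) with $m=N-1$, whose benchmark has a free initial state and is at least as strong as ours. If one requires $|x_t|,|y_t|\le1$ for every $t$, rescaling the hard records (only their targets for tanh) weakens the lower bounds by a factor $O(N)$. The exponents are unchanged.

## 5 Examples

### 5.1 The square root in the known bound is attained

For $S$ windows with overlap $o\ge m$, Theorem 2 of Schiller et al. (2026) bounds the performance regret of TBPTT by
$$
E_2\sqrt{\frac{(S-1)\lambda^{2o}+S\lambda^m}{T-m}}. \tag{5}
$$
In this subsection we use their conventions. Performance is the mean squared error over $t>m$. The benchmark minimizes the windowed loss along one uninterrupted state trajectory with a free initial state. Their coercivity condition requires, for some $\epsilon>1$,
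$$
2(Y^\infty-Y^{\rm d})^\top(Y-Y^\infty)\ge-|Y-Y^\infty|^2/\epsilon. \tag{6}
$$
Here $Y^{\rm d}$ stacks the scored targets, $Y$ stacks the scored outputs of TBPTT or of the benchmark, and $Y^\infty$ is optimal when every window has a free initial state in a compact set $\mathcal H$.

The gap between (4) and (5) is not an artifact of their analysis. It can occur when some samples are scored more often than others.

**Proposition 1.** *Let $\lambda^{m+1}\le1/64$, $N=m+3$ and $o=m+1$. For all large $S$, there is a one-unit training problem that satisfies the hypotheses of (5), with $E_2$ depending only on $\lambda$, and has performance regret at least $\lambda^{(m+1)/2}/8$.*

*Proof.* Take $h_t=\lambda h_{t-1}+1-\lambda$ and $F_t=\theta(x_t-h_t)$, with $\theta\in[0,1]$ and $\mathcal H=[-1,1]$. Let
$$
\sigma=\tfrac14\lambda^{(m+1)/2},\qquad \zeta_t=(-1)^{t-m-1},\qquad x_t=1+\sigma\zeta_t,\qquad y_t=(3-\zeta_t)/4 .
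$$
The data are uniformly bounded, and the network is output stable with rate $\lambda$ and constant $1$. Window $i$ starts at time $2i-1$. From the initial state $h_{0|i}$, its $j$-th output is $\theta\sigma\zeta_j+\theta(1-h_{0|i})\lambda^j$. With free initial states, the stacked outputs range over a convex set. The left side of (6) is therefore nonnegative, and (6) holds for every $\epsilon>1$.

On the three scored positions of each window, $\zeta=(1,-1,1)$ and $y=(\frac12,1,\frac12)$ are orthogonal. Up to a constant and a positive factor, the TBPTT loss is thus
$$
\theta^2\sum_j(\sigma\zeta_j+\lambda^j)^2-2\theta\sum_jy_j\lambda^j .
$$
Since $\lambda^j\le\sigma/2$, the first sum is less than $7\sigma^2$. The second is at least $8\sigma^2$. Hence TBPTT selects $\theta=1$.

The benchmark loss equals $\text{const}+\theta^2\sigma^2+O(1/S)$ uniformly, so its minimizer tends to $\theta=0$ as $S\to\infty$. Along the full record, the mean of $\zeta_ty_t$ tends to $-1/4$. The regret therefore tends to $\sigma/2+\sigma^2>\lambda^{(m+1)/2}/8$. ∎

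### 5.2 Convexity alone does not give the faster rate

Take the linear reservoir $A=\operatorname{diag}(\lambda,0)$, $B=I$, with $N\ge2$. Let $u$, $\zeta$ and the target $y$ be single positive spikes of norm $1/4$ at times $1$, $2$ and $N+1$. Choose the inputs so that the two state sequences are $u$ and $u+\sqrt{2\lambda^N}\zeta$. Then $\|x\|\le1$.

Zero initialization replaces the first state sequence by $u-\lambda^Ny$. For $C=(c_1,c_2)$, this gives
$$
16\|\bar F-y\|^2=(c_1+c_2)^2+2\lambda^Nc_2^2+(1+\lambda^Nc_1)^2 .
$$
The true loss $16P$ is the same expression with the last term replaced by $1$. The minimizer of the displayed objective tends to $(-\frac12,\frac12)$, so its regret is $(1+o(1))\lambda^N/32$. On the same windows, Corollary 1 gives regret $O(N^2\lambda^{2N})$.

## 6 Conclusions

The longest burn-in phase has the best possible exponent for training ReLU and tanh networks on shuffled windows, and for linear networks of unchanged width. For linear networks, reusing the burn-in outputs and doubling the width doubles the exponent, and no window learner goes further. We have not determined the exact rate for widths strictly between $d$ and $2d$. It is also open whether a gradient method can match Algorithm 1.

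## A Theoretical analysis

The proofs proceed in four steps.

1. We bound $\rho_n$ and analyze Algorithm 1 (A.1).
2. We construct records that no window learner can distinguish. This reduces the linear lower bounds to inequalities between impulse responses (A.2).
3. We apply the reduction to nearly equal poles (A.3) and to two cyclic shifts (A.4).
4. We treat nonlinear activations through their failure of superposition (A.5).

### A.1 The upper bounds

**Lemma 1 (Interpolation).** *For fixed $n$ and $\lambda$, we have $\rho_n\le(1+o(1))\gamma_n$.*

*Proof.* Let $a_1,\dots,a_n$ be the eigenvalues of $A$ with multiplicity, and let $\pi_k(w)=\prod_{i\le k}(w-a_i)$. By the Cayley–Hamilton theorem, it suffices to find $p\equiv w^N\pmod{\pi_n}$ of degree at most $N$. Complex coefficients are allowed, since taking their real parts preserves $p(A)=A^N$ and does not increase $\|p\|_\infty$.

Newton's interpolation formula gives
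$$
w^N\equiv\sum_{k=0}^{n-1}c_k\pi_k(w)\pmod{\pi_n},
$$
where $c_k$ is the divided difference of $w^N$ at $a_1,\dots,a_{k+1}$. It equals the sum of all monomials of degree $N-k$ in these variables, so $|c_k|\le\binom Nk\max_i|a_i|^{N-k}$. On the unit circle, the terms with $k<n-1$ are therefore $O(\gamma_n/N)$. For the last term, put $\eta=N^{-1/2}$ and distinguish three cases.

If two eigenvalues are at least $\eta$ apart, the recursion for divided differences gives $|c_{n-1}|\le2\eta^{-1}\binom N{n-2}\lambda^{N-n+2}=o(\gamma_n)$.

If all $|a_i|\le\lambda-\eta$, then $|c_{n-1}|\le\binom N{n-1}(\lambda-\eta)^{N-n+1}=o(\gamma_n)$.

Otherwise, all eigenvalues are within $\eta$ of $a:=a_n$, and $|a|\ge\lambda-2\eta$. Multiply the last term by
$$
s(w)=\left(\frac{\sum_{j=0}^{\ell-1}(\bar aw)^j}{\sum_{j=0}^{\ell-1}|a|^{2j}}\right)^{n-1},\qquad \ell=\lfloor N/n\rfloor .
$$
Since $s(a)=1$, the congruence is preserved, and the degree is at most $(n-1)\ell\le N$. On the unit circle we have $|w-a|=|1-\bar aw|$, and hence $|\pi_{n-1}(w)s(w)|=(1+o(1))(1-\lambda^2)^{n-1}$. The last term is now at most $(1+o(1))\gamma_n$.

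All estimates are uniform in $A$, which proves the lemma. ∎

**Lemma 2 (Comparison).** *If $\rho\le1/100$ and $\theta,\theta'$ are admissible, then*
$$
|P(\theta)-P(\theta')-\Lambda(\theta,\theta')|\le3\rho\,\delta(\theta,\theta').
$$

*Proof.* Admissibility and (3) give $\|F\|\le1.01/0.99$, and then $\|F-y/2\|\le0.53$. The latter bound also holds for $F'$ and for $M=(F+F')/2$. By the parallelogram law,
$$
\|M\|+\|M-y\|\le\sqrt{4\|M-y/2\|^2+\|y\|^2}\le1.46 .
$$
Let $\Delta=F-F'$. Both outputs pass through the same filter, so (3) applies to $\Delta$ and $M$. In particular, $\|\Delta\|\le\delta/0.99$. Now
$$
P(\theta)-P(\theta')-\Lambda=2\langle\Delta-\tilde\Delta,M-y\rangle+2\langle\tilde\Delta,M-\tilde M\rangle .
$$
Its absolute value is at most $2\rho(\delta/0.99)(\|M-y\|+\|M\|)\le3\rho\delta$. ∎

*Proof of the upper bound in Theorem 1.* By Lemma 1, $\rho\le1/100$ for large $N$. Scaling $C$ by a factor in $[0,1]$ keeps a network in $\Theta_d$. Optimality of the benchmark therefore gives $\langle F^{\rm b},F^{\rm b}-y\rangle\le0$, that is, $\|F^{\rm b}-y/2\|\le\|y\|/2$. By (3), $\theta^{\rm b}$ is admissible. By Lemma 2 it is undefeated, so the algorithm is well defined.

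Since $\theta_1$, $\theta_2$ and $\theta^{\rm b}$ are undefeated, Lemma 2 gives $P(\theta_i)-P(\theta^{\rm b})\le6\rho\sigma$. By (3), the outputs $F^{(1)},F^{(2)}$ of $\theta_1,\theta_2$ are at distance at least $0.99\sigma/1.01\ge0.98\sigma$. The regret of their average is
$$
\frac{P(\theta_1)+P(\theta_2)}2-P(\theta^{\rm b})-\frac14\|F^{(1)}-F^{(2)}\|^2\le6\rho\sigma-0.24\sigma^2\le37.5\rho^2 .
$$
By Lemma 1, this is at most $38\gamma_{2d}^2$ for large $N$. ∎

*Proof of Corollary 1.* One filter serves all readouts, so Lemma 2 holds with $\rho=\rho_d$. The scaling argument above shows that both the minimizer $\hat\theta$ and the best readout $\theta^{\rm b}$ are admissible. The filtered output of $\hat\theta$ is the projection of $y$ onto a convex set, so $\Lambda(\hat\theta,\theta^{\rm b})\le-\delta^2$ with $\delta=\delta(\hat\theta,\theta^{\rm b})$. The regret is thus at most $3\rho\delta-\delta^2\le\frac94\rho^2$. ∎

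### A.2 Indistinguishable records

Suppose that a record vanishes outside some blocks of consecutive samples, with at least $N-1$ zero samples between blocks and at least $N$ at both ends. Then no window meets two blocks. Consequently, *the input of a window learner depends only on $T$ and on the unordered list of blocks.*

We assemble records from segments of length $L=4N$, whose positions are numbered $k=-N,\dots,3N-1$. A linear network with scalar input has the impulse response $f_k=CA^kB\in\mathbb R^{d_y}$, $k\ge0$, and $|f_k|\le\lambda^k$. Let $\mathcal F_n$ be the set of impulse responses of $\Theta_n$, equipped with the $\ell^2$ norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle_2$.

**Lemma 3 (Reduction).** *Let $\xi\in(0,1]$ and $f^+,f^-\in\mathcal F_d$. Let $g$ and $r$ be supported on $[0,N)$ and $[N,2N)$, respectively, with $\|g\|_2^2+\|r\|_2^2\le1/2$. Then, for linear networks,*
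$$
R_{d,n}(N)\ge\xi\langle f^+-f^-,r\rangle_2+I_n-\frac12\sum_{\pm}\|\xi f^\pm-g\|_2^2-O(\lambda^{3N}),
$$
*where $I_n=\inf_{f\in\mathcal F_n}\|\xi f-g\|_2^2$ for finite $n$, and $I_\infty=0$. The implied constant depends only on $\lambda$.*

*Proof.* Use four segments. In segment $j$, the input is $(-1)^j\xi\sqrt L$ at position $0$ and zero elsewhere. Draw a uniform sign $s$ and, independently and uniformly, one of the pairs of segments $\{1,2\}$ and $\{3,4\}$. The target at position $k$ of segment $j$ is
$$
2(-1)^j\sqrt L\,g_k\ \text{ in the drawn pair},\qquad 2s(-1)^j\sqrt L\,r_k\ \text{ in the other pair}.
$$
Then $\|x\|=\xi$ and $\|y\|^2=2\|g\|_2^2+2\|r\|_2^2\le1$.

There are three kinds of blocks: an impulse together with $g$, an impulse alone, and $r$ alone. In every outcome, each kind occurs once with each sign. The learner thus receives the same input in all four outcomes. Since $x$ is also the same, its prediction sequence is independent of the random draws.

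Let $Jf$ be the sequence equal to $(-1)^j\sqrt Lf_k$ at position $k\ge0$ of segment $j$, and zero at negative positions. The map $J$ is an isometry on sequences supported on $[0,3N)$, and $\mathbb E[y\mid s]=J(g+sr)$. For every fixed sequence $v$,
$$
\mathbb E\big[\|v-y\|^2\mid s\big]=\|v-Jg\|^2-2s\langle v,Jr\rangle+\|y\|^2-\|g\|_2^2. \tag{7}
$$
The output of a network with impulse response $f$ differs from $\xi Jf$ only through lags $k\ge3N$, hence by at most $\lambda^{3N}/(1-\lambda)$ in norm.

For the learner, the term containing $s$ in (7) averages to zero, and the first term is at least $I_n-O(\lambda^{3N})$. The benchmark is at least as good as $f^s$. Applying (7) to the output of $f^s$, averaging over $s$ and subtracting gives the claim. ∎

### A.3 The lower bound for arbitrary predictors

*Proof of the lower bound in Theorem 1, part 3.* Let $n=2d$ and define
$$
a_i=\lambda\Big(1-\frac i{N^2}\Big),\quad q(w)=\sqrt{1-\lambda^2}\,(1-\lambda w)^{n-1},\quad \alpha_i=\frac{q(a_i)}{\prod_{j\ne i}(a_i-a_j)},\quad u_k=\sum_{i=1}^n\alpha_ia_i^k .
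$$
Note that $\alpha_i=O(N^{2n-2})$. Partial fractions give
$$
\sum_{k\ge0}u_kz^k=\frac{\sqrt{1-\lambda^2}\,(z-\lambda)^{n-1}}{\prod_i(1-a_iz)} .
$$
On the unit circle, the modulus of this function converges uniformly to $\sqrt{1-\lambda^2}/|1-\lambda z|$. Hence $\|u\|_2\to1$.

The number $u_k$ is the divided difference of $w^kq(w)$ at $a_1,\dots,a_n$. It therefore equals $(w^kq)^{(n-1)}(\omega)/(n-1)!$ for some $\omega\in[a_n,a_1]$. Uniformly for $N\le k<2N$, Leibniz's rule yields
$$
u_k=(1+o(1))\binom k{n-1}\lambda^{k-n+1}q(\lambda)\ge(1-o(1))\sqrt{1-\lambda^2}\,\lambda^{k-N}\gamma_n .
$$
So the restriction $u'$ of $u$ to $[N,2N)$ satisfies $\|u'\|_2\ge(1-o(1))\gamma_n$.

Put $\sigma=\frac23\gamma_n$ and split the poles between two networks:
$$
f_k^+=2\sigma\sum_{i\le d}\alpha_ia_i^k,\qquad f_k^-=-2\sigma\sum_{i>d}\alpha_ia_i^k .
$$
The coefficients are at most $N^{O(1)}\lambda^N$ in absolute value. For large $N$, both responses thus belong to $\mathcal F_d$, with diagonal $A$. Write $f^\pm=\mu\pm\sigma u$, where $|\mu_k|\le N^{O(1)}\lambda^{N+k}$.

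Let $g$ be the restriction of $\mu$ to $[0,N)$, and let $r=\frac23u'/\|u'\|_2$. Then $\|g\|_2^2+\|r\|_2^2\to4/9<1/2$. Lemma 3 with $\xi=1$ gives
$$
R_{d,\infty}(N)\ge\tfrac43\sigma\|u'\|_2-\sigma^2\|u\|_2^2-\|\mu-g\|_2^2-O(\lambda^{3N}).
$$
Since $\|\mu-g\|_2^2\le N^{O(1)}\lambda^{4N}$, the right side is at least $(\frac49-o(1))\gamma_{2d}^2$. ∎

### A.4 The lower bounds for narrow networks

Let $d_y=d$, and let $e_k$ be the standard basis vector with index $k\bmod d$. Take $B=e_0$, $C=I$, and let $A/\lambda$ be the cyclic shift whose wrap-around entry is $\pm1$. This gives the impulse responses
$$
f_k^\pm=\lambda^k(\pm1)^{\lfloor k/d\rfloor}e_k .
$$
They agree on $\mathcal K=\{0,\dots,d-1\}\cup\{2d\}$. For any impulse response $f$, define
$$
\varepsilon(f)=\sum_{k\in\mathcal K}\big(1-\lambda^{-k}e_k^\top f_k\big),\qquad \Gamma(f)=\frac1{1-\lambda^2}-\|f\|_2^2 .
$$
Each summand of $\varepsilon$ is nonnegative, and $\varepsilon$ and $\Gamma$ both vanish at $f^\pm$. The average of $f^+$ and $f^-$ has $\varepsilon=0$ and $\Gamma>0$. The next lemma shows that a network of width less than $2d$ cannot imitate this.

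**Lemma 4 (Rigidity).** *There is $K=K(d,\lambda)>0$ such that $\Gamma\le K\varepsilon$ on $\mathcal F_d$ and $\Gamma\le K\sqrt\varepsilon$ on $\mathcal F_{2d-1}$.*

*Proof.* Since $\Gamma$ is bounded, we may assume that $\varepsilon$ is small. In this proof, $O(\cdot)$ refers to $\varepsilon\to0$. Put $U=A/\lambda$ and $v_k=U^kB$, so that $1\ge|v_0|\ge|v_1|\ge\cdots$. For $k\in\mathcal K$ we have $e_k^\top Cv_k\ge1-\varepsilon$, and hence
$$
|Cv_k-e_k|^2\le2\varepsilon,\qquad|v_k-C^\top e_k|^2\le2\varepsilon,\qquad|v_k|^2\ge|Cv_k|^2\ge1-2\varepsilon .
$$
It follows that
$$
v_i^\top v_j=\mathbf 1_{i=j}+O(\sqrt\varepsilon)\quad(i,j<d),\qquad|v_{2d}-v_0|=O(\sqrt\varepsilon), \tag{8}
$$
and that
$$
v_i^\top(I-U^\top U)v_i=|v_i|^2-|v_{i+1}|^2\le1-|v_{2d}|^2\le2\varepsilon\quad(i<2d). \tag{9}
$$

Let $Q=(I-U^\top U)+(I-C^\top C)$, so that $0\preceq Q\preceq2I$, and write $|v|_Q^2=v^\top Qv$. Then $|v_i|_Q^2\le4\varepsilon$ for $i<d$. Telescoping gives
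$$
\Gamma=\sum_{k\ge0}\lambda^{2k}\big(1-|Cv_k|^2\big)\le\sum_{k\ge0}\lambda^{2k}\Big(2\varepsilon+\sum_{j\le k}|v_j|_Q^2\Big). \tag{10}
$$

*Width $d$.* By (8), the vectors $v_0,\dots,v_{d-1}$ form a nearly orthonormal basis. Every $v_j$ is a combination of them with uniformly bounded coefficients. Hence $|v_j|_Q^2=O(\varepsilon)$, and (10) gives $\Gamma=O(\varepsilon)$.

*Width $2d-1$.* By (9) and the Cauchy–Schwarz inequality, $|v_i^\top v_j-v_{i+1}^\top v_{j+1}|\le2\varepsilon$ for $i,j<2d$. With $\tau_k=v_0^\top v_k$, this gives
$$
v_i^\top v_j=\tau_{j-i}+O(\varepsilon)\qquad(0\le i\le j\le2d).
$$
By (8), for $0<k<d$ we have $\tau_k=O(\sqrt\varepsilon)$ and $\tau_{2d-k}=v_k^\top v_{2d}+O(\varepsilon)=O(\sqrt\varepsilon)$. The Gram matrix of $v_0,\dots,v_{2d-1}$ is therefore
$$
\begin{pmatrix}I&\tau_dI\\ \tau_dI&I\end{pmatrix}+O(\sqrt\varepsilon).
$$
It is singular, because these $2d$ vectors lie in $\mathbb R^{2d-1}$. Thus $1-|\tau_d|=O(\sqrt\varepsilon)$, and $|v_d-sv_0|=O(\varepsilon^{1/4})$ for some sign $s$.

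Since $U$ is a contraction, $|v_{k+d}-sv_k|\le|v_d-sv_0|$ for all $k$. Hence $v_j$ lies within $O(j\varepsilon^{1/4})$ of $\pm v_{j\bmod d}$, and $|v_j|_Q^2=O((j+1)^2\sqrt\varepsilon)$. Now (10) gives $\Gamma=O(\sqrt\varepsilon)$. ∎

*Proof of Theorem 1, parts 1 and 2.* Let $N>2d$. Set $g_k=\beta\lambda^{-k}e_k$ on $\mathcal K$ and $g_k=0$ elsewhere, with $\beta=\beta(d,\lambda)>0$ chosen so that $\|g\|_2=1/2$. For every $f$,
$$
\|\xi f-g\|_2^2-\|\xi f^\pm-g\|_2^2=2\beta\xi\,\varepsilon(f)-\xi^2\Gamma(f).
$$
Choose $k_0\in\{N,N+d\}$ with $\lfloor k_0/d\rfloor$ odd. Let $r$ equal $e_{k_0}/2$ at lag $k_0$ and vanish elsewhere. Lemma 3 yields
$$
R_{d,n}(N)\ge\xi\lambda^{N+d}+\inf_{f\in\mathcal F_n}\big(2\beta\xi\,\varepsilon(f)-\xi^2\Gamma(f)\big)-O(\lambda^{3N}).
$$

For $n=d$, take $\xi=\min\{1,2\beta/K\}$. By Lemma 4 the infimum is nonnegative, which proves part 1.

For $n=2d-1$, Lemma 4 shows that the infimum is at least $-K^2\xi^3/(8\beta)$. Take $\xi^2=4\beta\lambda^{N+d}/K^2$, which is at most $1$ for large $N$. The lower bound becomes $\frac12\xi\lambda^{N+d}-O(\lambda^{3N})$, which proves part 2. ∎

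### A.5 The lower bounds for nonlinear networks

*Proof of Theorem 2.* Use two inputs, one output and two segments, so that $T=2L$. Let $\alpha=\sqrt N$ for ReLU and $\alpha=1$ for tanh, and draw a uniform sign $s$. The record has three nonzero samples:

| sample | segment | position | input | target |
|---|---|---|---|---|
| first query | 1 | $N$ | $(0,-\alpha)$ | $-s\sqrt L$ |
| write | 2 | $0$ | $(\alpha,0)$ | $0$ |
| second query | 2 | $N$ | $(0,-\alpha)$ | $s\sqrt L$ |

Then $\|x\|\le1$ and $\|y\|=1$. Neither $x$ nor the unordered list of blocks depends on $s$. Since $\mathbb Ey=0$, every window learner has expected error at least $1$.

Consider three units with $A=\lambda I$, driven by $x^{(1)}/2$, $x^{(2)}/2$ and $(x^{(1)}+x^{(2)})/2$, and with output
$$
F=\tfrac12\big(h^{(1)}+h^{(2)}-h^{(3)}\big).
$$
Here $\|B\|=\|C\|=\sqrt3/2$. Let $t_0$ be the time of the write. Before $t_0$ we have $h^{(1)}=0$ and $h^{(2)}=h^{(3)}$, so $F$ vanishes. Comparing the learner with the network whose output is $sF$ gives
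$$
R_{d,\infty}(N)\ge F_{t_0+N}/\sqrt L-\|F\|^2. \tag{11}
$$

*ReLU.* The second unit is identically zero and can be removed, so width $2$ suffices. The other two units agree until the second query resets $h^{(3)}$ to zero. Thus $F$ vanishes before $t_0+N$, and $F_{t_0+N+k}=\alpha\lambda^{N+k}/4$ for $k\ge0$. The right side of (11) is $\lambda^N/8-O(\lambda^{2N})$, which proves part 1.

*tanh.* The first query precedes the write by $3N$ steps. By contraction, $|h^{(2)}_t|\le\lambda^{3N}$ and $|h^{(3)}_t-h^{(1)}_t|\le\lambda^{3N}$ for $t_0\le t<t_0+N$. From $z(1-z^2/3)\le\tanh z\le z$ on $[0,1]$, we obtain
$$
\lambda^k\ge h^{(1)}_{t_0+k}\ge\lambda^k\tanh(\tfrac12)\prod_{j\ge1}(1-\lambda^{2j}/3).
$$
The product is positive, so $\kappa:=\lambda h^{(1)}_{t_0+N-1}=\Theta(\lambda^N)$. At the second query,
$$
2F_{t_0+N}=\tanh\kappa+\tanh(-\tfrac12)-\tanh(\kappa-\tfrac12)+O(\lambda^{3N})=\kappa\tanh^2(\tfrac12)+O(\lambda^{2N}).
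$$
From that time on, $h^{(1)}$ and $h^{(2)}-h^{(3)}$ remain $O(\lambda^N)$ by contraction. Hence $\|F\|^2=O(\lambda^{2N})$, and (11) proves part 2. ∎
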